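# LOCAL MINIMA CREATED BY ONE SURPLUS HIDDEN UNIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the local minima at which batch learning can end when a single-output perceptron has one more hidden unit than a non-redundant teacher. The $N$ inputs are drawn from a convex body in $\mathbb R^L$, and the outputs carry Gaussian noise. We count minima at which the other units are near the teacher's, while the surplus unit switches inside the input region with a slope of order $U$, where $1\ll U\le N^{1-\delta}$. Their mean number is asymptotically proportional to $U^L$ for the logistic function, to $U^{(3L-2)/4}$ for the error function, and to $U^{(L-3)/2}$ for the arctangent. No other exponent occurs for smooth sigmoids satisfying a tail condition. Averaged over these minima, the surplus unit adds to the normalized generalization error a chi-square variable with $1$, $2+L/2$ and $L+4$ degrees of freedom, respectively. For a constant teacher and a positive exponent, the order of growth also holds in probability.

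**KEYWORDS:** Multilayer perceptron, Overrealizable case, Local minima, Overtraining, Generalization error

## 1. INTRODUCTION – WHERE CAN OVERTRAINING END? –

Fukumizu ([1]) observed that batch learning overtrains when a network has more hidden units than the true function needs. In his perceptron experiment, local minima are a nuisance. The best of 30 initializations is kept, and the theory is then developed for linear networks. However, each nondegenerate local minimum is a possible final state of learning, with its own generalization error. How many such states does a surplus unit create, and how overtrained are they?

Auer et al. ([2]) construct data on which one logistic neuron has $\lfloor N/L\rfloor^L$ local minima. Fukumizu and Amari ([3]) show that replicating a unit gives local minima or saddles according to a second-derivative matrix, which is essentially the matrix $G$ below. Ding et al. ([4]) obtain suboptimal minima at large width for suitably chosen outputs. These works do not count minima for data generated by a teacher.

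For random data, Mei et al. ([5]) match empirical critical points with nondegenerate population ones, but an overrealizable target is degenerate. Kac–Rice calculations give exponential growth rates when $L$ is proportional to $N$ ([6], [7]). Fukumizu ([8]) analyzes the global optimum in overrealizable cases. We know of no earlier asymptotic count for a surplus unit in fixed dimension.

We give such a count for one surplus unit, one output, and slopes below $N^{1-\delta}$. The answer depends on the sigmoid through a maximum principle. As a function of its position and width, an error-function unit solves a heat equation, and an arctangent unit solves Laplace's equation. These facts are familiar from scale-space theory ([9], [10]), and harmonicity has been used to exclude local minima of population errors ([11]). Here the maximum principle holds only approximately, and the exponents measure how often it fails.

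## 2. STATISTICAL LEARNING WITH ONE SURPLUS UNIT

Let $g(x;\xi)=\eta+\sum_{j=1}^{H}w_j\,s(u_j\cdot x+\zeta_j)$ be a network with $H\ge0$ hidden units and $d=H(L+2)+1$ parameters. The teacher is $f_0=g(\cdot\,;\xi_0)$, and the model is

$$f(x;\theta)=g(x;\xi)+w\,s(u\cdot x+\zeta),\qquad\theta=(\xi,w,u,\zeta).\tag{1}$$

The data are $y_\nu=f_0(x_\nu)+v_\nu$ for $\nu\le N$, with independent noise $v_\nu\sim N(0,\sigma^2)$. The empirical and generalization errors are

$$\mathrm E_{emp}=\sum_\nu\bigl(y_\nu-f(x_\nu;\theta)\bigr)^2,\qquad \mathrm E_{gen}=\int\bigl(f(x;\theta)-f_0(x)\bigr)^2q(x)\,dx.$$

We make three assumptions.

(a) The inputs are independent with density $q$. This density is continuous and positive on a compact convex set $\Omega\subset\mathbb R^L$ with nonempty interior, and vanishes outside it.

(b) The function $s$ is smooth, $s'>0$, $s(-\infty)=0$, $s(\infty)=1$, and $|s^{(k)}(z)|\le C_k(1+|z|)^{-k-1}$ for all $k\ge1$.

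(c) The teacher is non-redundant: the $d$ components of $\nabla_\xi g(\cdot\,;\xi_0)$ are linearly independent on $\Omega$.

After an affine change of their values, $\tanh$, $\operatorname{erf}$ and $\arctan$ satisfy (b). Assumption (c) is automatic for $H=0$.

Write $u=\rho\omega$ and $\zeta=-\rho c$ with $|\omega|=1$. The surplus unit has *slope* $\rho$ and switches on the hyperplane $\omega\cdot x=c$. Fix a compact set $\mathcal W$ of pairs $(\omega,c)$, of positive measure, whose hyperplanes all meet the interior of $\Omega$. For $L=1$, $d\omega$ is counting measure.

Let $\mathcal M_U$ be the set of local minima of $\mathrm E_{emp}$ with

$$w\ne0,\qquad U\le\rho\le2U,\qquad(\omega,c)\in\mathcal W,\qquad|\xi-\xi_0|\le\delta_0 .$$

Here $\delta_0$ is a sufficiently small constant, independent of $N$ and $U$. For $H=0$ the last condition can be dropped.

Fix $\delta\in(0,1)$. All limits are taken as $N,U\to\infty$ with $U\le N^{1-\delta}$. The symbols $\mathbb E$ and $\Pr$ refer to the noise, with the inputs held fixed. In the proofs we rescale the outputs so that $\sigma=1$, and $C,c_0$ denote positive constants that may change from line to line.

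## 3. THREE TYPES OF SIGMOIDS

We assign a type $m$ to $s$ as follows.

- $m=1$ if $s'$ is a normal density.
- $m=2$ if $s''/s'$ is an affine function divided by a quadratic $Q_0$ without real zeros. These $s'$ are Pearson's type IV densities ([12]), including Student's.
- $m=0$ otherwise.

The logistic function has type 0, because $s''/s'=-\tanh(z/2)$ is not rational. We define $\gamma$ and $\kappa=L-\gamma/2$ by the following table.

| type $m$ | examples | $\gamma$ | $\kappa$ |
|---|---|---|---|
| 0 | logistic, $\tanh$ | $0$ | $L$ |
| 1 | $\operatorname{erf}$ | $1+L/2$ | $(3L-2)/4$ |
| 2 | $\arctan$, $z/\sqrt{1+z^2}$ | $L+3$ | $(L-3)/2$ |

**Lemma 1.** *Suppose that $Q(z,t)s''(z)=\ell(z,t)s'(z)$ for all $z\in\mathbb R$ and all $t$ in a nonempty open subset of $\mathbb R^{L-1}$, where $Q\ne0$ and $\ell$ are polynomials of degree at most 2 and 1. Then either $m=1$ and $Q$ is constant, or $m=2$ and $Q$ is a multiple of $Q_0(z)$.*

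*Proof.* The function $s''/s'$ is smooth and not identically zero, and it vanishes at a maximum of $s'$. Comparing coefficients in $t$ shows first that $Q$ has no terms $t_it_j$. The coefficient of $t_i$ gives $(a+bz)s''/s'=\text{const}$. The constant must be zero, so $a=b=0$.

Thus $Q$ and $\ell$ depend only on $z$. A real zero of $Q$ would cancel against $\ell$ and leave a function $s''/s'$ without zeros. Hence $Q$ is a constant or an irreducible quadratic, and $\ell/Q$ is in lowest terms. This determines $Q$ up to a factor. If $Q$ is constant, integrability of $s'$ makes it a normal density. ∎

We fix a basis $e_1,\dots,e_{L+1}$ of the affine functions of $(z,t)$. Put $e_{2+i}=t_i$. For $m\le1$, put $e_1=1$ and $e_2=z$. For $m=2$, take affine functions $e_1,e_2$ of $z$, of determinant one relative to $(1,z)$, with $e_1^2+e_2^2$ proportional to $Q_0$. By Lemma 1, the only linear relation among the functions $s''e_ie_j$ $(i\le j)$, modulo the functions $s'e_i$, is

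$$\sum_{i\le m}s''e_i^2\in\operatorname{span}\{s'e_i\}.\tag{2}$$

For $m=0$ there is none.

For a symmetric matrix $A$ of size $L+1$, let $\operatorname{tr}_mA=\sum_{i\le m}A_{ii}$. Let $\det_+A=\det A$ if $A\succ0$, and $\det_+A=0$ otherwise. Relation (2) will confine a random Hessian to the space $\mathcal S=\{G:\operatorname{tr}_mG=0\}$. For $m\ge1$, this space contains no definite matrix.

**Lemma 2.** *Let $\Gamma$ range over a compact set of positive definite matrices. Let $p$ be a Gaussian density on $\mathcal S$ with mean $\mu$ and with covariance in a compact set of nondegenerate covariances. Put $T=\operatorname{diag}(\sqrt\epsilon\,I_m,I_{L+1-m})$ and $\mathcal C=\{\hat A\succ0:\operatorname{tr}_m\hat A=\operatorname{tr}_m\Gamma\}$. Then, for $\epsilon>0$,*

$$\int_{\mathcal S}{\det}_+(\epsilon\Gamma-G)\,p(G)\,dG=\epsilon^\gamma\int_{\mathcal C}\det\hat A\;p(\epsilon\Gamma-T\hat AT)\,d\hat A.\tag{3}$$

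*The last integral is at most $C(1+\epsilon+|\mu|)^C$. It is continuous in $(\epsilon,\Gamma,p)$ up to $\epsilon=0$, where its value $\Lambda(\Gamma,p)$ is positive.*

*Proof.* Substitute $\epsilon\Gamma-G=T\hat AT$. For $m=0$ this is a reflection and a translation. For $m\ge1$, the upper block has $m(m+1)/2-1$ free entries, each scaled by $\epsilon$. The $m(L+1-m)$ entries of the off-diagonal block are scaled by $\sqrt\epsilon$, and the determinant by $\epsilon^m$. The total exponent is $m(L+4)/2-1=\gamma$.

Let $\hat A_*$ be the lower block. On $\mathcal C$, the upper block is bounded and the off-diagonal block is $O(\|\hat A_*\|^{1/2})$. For $\epsilon\le1$, the density in eq.(3) is at most $C\exp(-c_0\|\hat A_*+\mu_*\|^2)$, where $\mu_*$ is the lower block of $\mu$. This gives the bound, and dominated convergence gives continuity. The integrand is positive at $\epsilon=0$. For $\epsilon\ge1$, bound the left side of eq.(3) by $C(\epsilon+|\mu|)^{L+1}$. ∎

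## 4. MEAN NUMBER OF LOCAL MINIMA AND THEIR GENERALIZATION ERROR

Let $\mu_\gamma$ be the $\gamma$-th absolute moment of $N(0,1)$. Let $\chi^2_k$ denote the gamma law with shape $k/2$ and scale 2, also for fractional $k$.

**Theorem 1.** *Assume (a)–(c). There is a constant $C_*\in(0,\infty)$, given by eq.(11), such that for almost every input sequence and every bounded continuous $\phi$,*

$$U^{-\kappa}\;\mathbb E\sum_{\theta\in\mathcal M_U}\phi\!\left(\frac{N\,\mathrm E_{gen}(\theta)}{\sigma^2}\right)\longrightarrow\mu_\gamma C_*\;\mathbb E\,\phi\bigl(\chi^2_{d+1+\gamma}\bigr).$$

*In particular, $\mathbb E|\mathcal M_U|\sim\mu_\gamma C_*U^\kappa$.*

Regular asymptotic theory would charge the additional unit its $L+2$ parameters. Averaged over these minima, it costs $1+\gamma$ instead. Thus the types with fewer minima have more overtrained ones.

Summing over dyadic ranges of slopes shows that $L=3$ is critical for type 2. For $L\le2$ and large $U$, the probability of any counted minimum with slope between $U$ and $N^{1-\delta}$ is $O(U^{(L-3)/2})$. For $L=3$, the mean number with slope between a large constant and $U$ grows like $\log U$.

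### 4.1. Local coordinates and Gram matrices

Fix $(u,\zeta)$. Put $z=u\cdot x+\zeta$, and let $t$ be the coordinates of $x$ in an orthonormal basis of $\omega^\perp$. Nearby units have the form $s(z+\sum_ia_ie_i)$. In these affine coordinates $a$, the volume element at the base point is

$$da=\rho^{-1}du\,d\zeta=\rho^{L-1}d\rho\,d\omega\,dc.\tag{4}$$

Define the functions

$$\psi=\bigl(\nabla_\xi g(\cdot\,;\xi),\,s(z)\bigr),\qquad\alpha_i=\sqrt\rho\,s'(z)e_i,\qquad\beta_{ij}=\sqrt\rho\,s''(z)e_ie_j.$$

By (a) and (b),

$$|\alpha_i|,|\beta_{ij}|\le\frac{C\sqrt\rho}{1+|z|},\qquad\int\frac{q\,dx}{(1+|z|)^2}\le\frac C\rho,\qquad\int\frac{q\,dx}{1+|z|}\le\frac{C\log\rho}{\rho}.\tag{5}$$

We use the following uniform estimate. Let $\{h\}$ be a uniformly bounded family of functions, indexed by a finite-dimensional parameter of size at most $N^C$, and $N^C$-Lipschitz in that parameter. Then almost surely, for all large $N$ and all members of the family,

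$$\Bigl|\frac1N\sum_\nu h(x_\nu)-\int hq\Bigr|\le N^{-\delta/4}\Bigl(\int|h|q+N^{\delta-1}\Bigr).\tag{6}$$

Indeed, by Bernstein's inequality, half this bound fails for one member with probability at most $2\exp(-c_0N^{\delta/2})$. A net of polynomial size and the Borel–Cantelli lemma complete the argument. We apply eq.(6) to finitely many families, and fix an input sequence for which it holds.

Gram matrices and projections below refer to the empirical norm $\|h\|_N^2=N^{-1}\sum_\nu h(x_\nu)^2$.

**Lemma 3.** *Uniformly in the region counted by $\mathcal M_U$, the Gram matrix of $(\psi,\alpha,\beta)$ differs by $o(1)$ from a block diagonal matrix with two blocks. The first is the Gram matrix of $(\nabla_\xi g,1_{\omega\cdot x>c})$ in $L^2(q)$, and it is uniformly positive definite. The second is the Gram matrix of $(s'e_i,s''e_ie_j)$ for the measure $q(c\omega+t)\,dz\,dt$.*

*Proof.* Apply eq.(6) to products of two of $\psi$, $\alpha/\sqrt\rho$, $\beta/\sqrt\rho$. By eq.(5), we may replace empirical averages by integrals, and the entries between the two blocks are $O(\rho^{-1/2}\log\rho)$.

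For the second block, use $\rho\,dx=dz\,dt$ and dominated convergence. This applies along every convergent sequence of hyperplanes and bases, so the convergence is uniform.

For the first block, $s(z)$ tends to the step function. The step is not almost everywhere equal to a continuous function on $\Omega$. Together with (c) and compactness, this gives uniform positivity for small $\delta_0$. ∎

Let $\Psi$ be the Gram matrix of $\psi$, and let $\Gamma$ be the Gram matrix of $\alpha$ after projecting off $\psi$. Denote their limits at $\xi=\xi_0$ by $\bar\Psi$ and $\bar\Gamma$.

The Gram matrix of $\beta$ after projecting off $\psi$ and $\alpha$ also has a limit. By eq.(2), this limit is the covariance of a nondegenerate centered Gaussian density $\bar p$ on $\mathcal S$. Finally, let $n>0$ be the $L^2(q)$ distance of $1_{\omega\cdot x>c}$ from the span of $\nabla_\xi g(\cdot\,;\xi_0)$.

### 4.2. An exact integral formula

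Regard $f_\theta$ and $f_0$ as vectors in $\mathbb R^N$. Let $J$ be the Jacobian of $f_\theta$, and let $P$ be the projection onto its column space. By Lemma 3, $J$ has full rank when $w\ne0$.

A parameter $\theta$ is critical exactly when $y=f_\theta+r$ with $Pr=0$. Half the Hessian is then

$$\mathcal H=J^TJ-\sum_\nu r_\nu\nabla^2_\theta f(x_\nu;\theta).$$

As in Weyl's tube formula ([13]), the map $(\theta,r)\mapsto f_\theta+r$ on the normal bundle has Jacobian $|\det\mathcal H|/\sqrt{\det J^TJ}$. By Sard's theorem, almost surely all these critical points are nondegenerate. The area formula therefore gives

$$\mathbb E\sum_{\mathcal M_U}\phi=\int\phi\;\frac{\exp(-|P(f_\theta-f_0)|^2/2)}{(2\pi)^{(d+L+2)/2}\sqrt{\det J^TJ}}\;\mathbb E\,{\det}_+\mathcal H\;d\theta,\tag{7}$$

where now $r=(I-P)(f_0-f_\theta+v)$. The integrand is a density, so we may evaluate it in the coordinates $(\xi,w,a)$ at each point.

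### 4.3. Evaluation of the integral

Put $b=\sqrt N(\xi-\xi_0,w)$, with last component $b_w$, and put $\epsilon=|b_w|/\sqrt\rho$. The columns of $J$ are $\psi$ and $w\alpha/\sqrt\rho$, so

$$\det J^TJ=\det(N\Psi)\,\epsilon^{2(L+1)}\det\Gamma.\tag{8}$$

Taylor expansion at $\xi$ gives, uniformly in $x$,

$$f(x;\theta)-f_0(x)=N^{-1/2}\,b\cdot\psi(x)+O(|\xi-\xi_0|^2).\tag{9}$$

The remainder vanishes if $H=0$.

*Large $b$.* For small $\delta_0$, eq.(9) gives $|P(f_\theta-f_0)|\ge c_0|b|$. By Hadamard's inequality, $\det_+\mathcal H$ is at most the product of the absolute diagonal entries. Each of the $L+1$ diagonal entries belonging to $a$ contains a factor $w$, and these factors cancel those coming from eq.(8). Hence

$$\bigl(\mathbb E({\det}_+\mathcal H)^2\bigr)^{1/2}\big/\sqrt{\det J^TJ}\le(N+|b|)^C.\tag{10}$$

The part $|b|>\log N$ of eq.(7) is therefore smaller than every power of $N$. Since $U^\kappa\ge N^{-1}$, we may assume $|b|\le\log N$.

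*The Hessian.* The matrix $\sum_\nu r_\nu\nabla^2_\theta f$ has only two nonzero blocks. Its $(w,a)$ block vanishes because $r$ is orthogonal to $\alpha$. Its $(a,a)$ block is $\epsilon G$, where

$$G_{ij}=\operatorname{sgn}(w)\,N^{-1/2}\sum_\nu r_\nu\beta_{ij}(x_\nu).$$

By eq.(2), $G\in\mathcal S$ exactly. It is Gaussian, its mean is $o(1)$ by eq.(9), and its density tends to $\bar p$ by Lemma 3.

The remaining block is the $(\xi,\xi)$ block. Its entries are Gaussian with mean $O(\log^2N)$ and variance $O(N)$. Its norm is thus at most $N^{3/4}$ outside an event of probability $O(e^{-c_0\sqrt N})$. That event is negligible by eq.(10) and the Cauchy–Schwarz inequality.

Lemma 3 also gives $|J\dot\theta|^2\ge c_0N|\dot\xi|^2$ for every direction $\dot\theta$. Outside the negligible event, $\mathcal H$ therefore lies between the two matrices

$$(1\pm CN^{-1/4})J^TJ-\operatorname{diag}(0,\epsilon G).$$

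The function $\det_+$ is monotone in the matrix order. Taking Schur complements bounds $\det_+\mathcal H$ above and below by

$$(1+o(1))\det(N\Psi)\;\epsilon^{L+1}\,{\det}_+\bigl(\epsilon(1\pm CN^{-1/4})\Gamma-G\bigr).$$

*The limit.* Insert these bounds and eq.(8) into eq.(7), and apply Lemma 2. Since $\epsilon=|b_w|/\sqrt\rho$, the integrand with respect to $db\,da$, multiplied by $\rho^{\gamma/2}$, tends to

$$\phi(b^T\bar\Psi b)\,\varphi(b)\,|nb_w|^\gamma K(\omega,c),\qquad K=\frac{\Lambda(\bar\Gamma,\bar p)}{(2\pi)^{(L+1)/2}\,n^\gamma\sqrt{\det\bar\Gamma}}.$$

Here $\varphi$ is the density of $N(0,\bar\Psi^{-1})$, and we used $N\mathrm E_{gen}\to b^T\bar\Psi b$, which follows from eq.(9). Lemma 2 also supplies the dominating function $C(1+|b|)^Ce^{-c_0|b|^2}$.

Under $\varphi$, the variable $nb_w$ is standard normal, and $b^T\bar\Psi b-(nb_w)^2$ is an independent $\chi^2_d$ variable. The weight $|nb_w|^\gamma$ has mass $\mu_\gamma$, and it changes the law of $(nb_w)^2$ to $\chi^2_{1+\gamma}$. Integrating over $a$ with eq.(4) proves Theorem 1, with

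$$C_*=\int_1^2\rho^{\kappa-1}d\rho\int_{\mathcal W}K(\omega,c)\,d\omega\,dc.\tag{11}$$

∎

## 5. TYPICAL NUMBER OF LOCAL MINIMA

A mean could be dominated by rare data sets. We exclude this for a constant teacher, the kind of overrealizable target used in the perceptron experiment of [1].

**Theorem 2.** *Assume (a), (b), $H=0$ and $\kappa>0$. For almost every input sequence, $|\mathcal M_U|/U^\kappa$ is bounded away from zero and infinity in probability. For type 0, it converges to $C_*$ in $L^1$.*

The upper bound is Markov's inequality. For the rest, we may cut $\mathcal W$ into finitely many pieces and assume that its diameter is small.

### 5.1. A weighted count

Let $\tilde s$ be $s(z)$ minus its empirical mean, and put

$$n_N=\|\tilde s\|_N,\qquad Y=n_N^{-1}N^{-1/2}\sum_\nu v_\nu\tilde s(x_\nu).$$

Then $Y$ is a Gaussian field of unit variance, indexed by $(u,\zeta)$. Minimizing $\mathrm E_{emp}$ over $\eta$ and $w$ gives $b_w=Y/n_N$ and leaves a constant minus $Y^2$.

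Let $X=n_N\sqrt\rho\,\nabla_aY$. This is the pairing of $N^{-1/2}v$ with $\alpha$ projected off $\psi$. In this section, let $G$ be its pairing with $\beta$ projected off $\psi$ and $\alpha$. At a zero of $X$ with $Y\ne0$, differentiation gives

$$A:=-n_N\sqrt\rho\,\nabla_a^2|Y|=\epsilon\Gamma-\operatorname{sgn}(Y)\,G,\qquad\epsilon=\frac{|Y|}{n_N\sqrt\rho}.$$

The minima are the points with $X=0$ and $A\succ0$. Call a minimum *good* if $A\succeq U^{-1}I$. Fix $\tau\in(0,1)$, and define

$$F(y)=|y|^{-\gamma}\,1_{\tau\le|y|\le1/\tau},\qquad S=\sum_{\text{good minima}}F(Y).$$

The weight $F$ cancels the factor $|Y|^\gamma$ in the intensity of minima.

On the support of $F$, we have $\epsilon\ge c_0U^{-1/2}$. After the substitution in eq.(3), a minimum that is not good has $\lambda_{\min}(\hat A)\le CU^{-1/2}$. Such minima contribute $o(U^\kappa)$ by dominated convergence. The calculation of Section 4 thus gives

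$$\mathbb ES=(\pi_\tau+o(1))\,C_*U^\kappa,\qquad\pi_\tau=\Pr\bigl(\tau\le|N(0,1)|\le1/\tau\bigr).\tag{12}$$

Fix $0<\lambda<\min\{1/2,\ \kappa/(2L+1)\}$. Call two units *close* if $\Delta=|\omega-\omega'|+|c-c'|\le U^{\lambda-1}$, and *distant* otherwise.

### 5.2. Close pairs

We use polynomial approximation and Bézout's theorem, in the manner of Yomdin ([14]). Cover the counted region by $O(U^L)$ charts $|a|\le a_0$, with $a_0$ a small constant. Choose an integer $k$ with $\lambda(k-2)>4$. Let $\mathcal E$ be the event that, on $|a|\le2a_0$ in every chart, all derivatives of $\sqrt U\,Y$ of orders $1$ to $k+1$ are bounded by $U^\lambda$.

Every $a$-derivative of $s(z+\sum_ia_ie_i)$ of positive order is $O(1/(1+|z|))$. By eqs.(5) and (6), each derivative of $\sqrt U\,Y$ of positive order therefore has bounded variance. Sobolev's inequality, Gaussian moment bounds and a union bound give $\Pr(\mathcal E^c)=O(U^{-j})$ for every $j$.

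The same bound holds conditionally on $X=0$ at a given point, since this conditioning only reduces variances. The weighted Kac–Rice formula ([15]) and the Cauchy–Schwarz inequality then give

$$\mathbb E[S1_{\mathcal E^c}]\le CU^L\sup\Pr(\mathcal E^c\mid X=0)^{1/2}=o(1).\tag{13}$$

On $\mathcal E$, consider a ball of radius $U^{-\lambda}$ in a chart. On twice this ball, the Taylor polynomial of degree $k$ approximates $\sqrt U\,Y$ within $CU^{-4}$ in $C^2$.

Within distance $U^{-2}$ of a good minimum, the Hessian of $\sqrt U\,Y$ remains definite, with eigenvalues of modulus at least $c_0/U$. Distinct good minima are therefore more than $U^{-2}$ apart. The polynomial has a nondegenerate critical point within $U^{-2}/3$ of each. By Bézout's theorem, the ball contains at most $k^{L+1}$ good minima.

The units close to a given one are covered by $O(U^{L\lambda})$ charts, and each chart by $O(U^{(L+1)\lambda})$ such balls. Hence close pairs, including coincident ones, contribute at most

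$$CU^{(2L+1)\lambda}\,\mathbb ES=o(U^{2\kappa})\tag{14}$$

to $\mathbb E[S^21_{\mathcal E}]$.

### 5.3. Distant pairs

Primes refer to the second unit. We need three covariance estimates, all uniform over distant pairs.

*First*, the covariances between $(X,G,X',G')$ and $(Y,Y')$ are $O(U^{-1/2}\log U)$, by eqs.(5) and (6).

*Second*, the covariances between $(X,G)$ and $(X',G')$ tend to zero. By eqs.(5) and (6), it suffices to show that

$$U\int\frac{q\,dx}{(1+|z|)(1+|z'|)}\longrightarrow0.$$

For fixed $R$, the part where $\max(|z|,|z'|)>R$ contributes $O(R^{-1/2})$, by the Cauchy–Schwarz inequality. If the remaining intersection of two slabs meets $\Omega$, then $|\omega-\omega'|\ge c_0\Delta$ for large $U$. Its volume is then at most $CR^2/(U^2\Delta)$, so it contributes $O(R^2U^{-\lambda})$. Now let $U\to\infty$, and then $R\to\infty$.

*Third*, $1-\operatorname{Cov}(Y,Y')^2\ge c_0U^{\lambda-1}$. The left side is $n_N^{-2}$ times the squared empirical distance of $s(z)$ from the span of $1$ and $s(z')$. The optimal coefficients are bounded, because $n_N$ and $n_N'$ are bounded below.

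Let $\chi,\chi'$ be the two step functions. Each hyperplane passes through the center of a ball of fixed radius in $\Omega$, so $\int|\chi-\chi'|q\ge c_0\Delta$. Since $\mathcal W$ is small, both sets $\{\chi=\chi'=0\}$ and $\{\chi=\chi'=1\}$ have probability bounded below. The squared $L^2(q)$ distance of $\chi$ from the span of $1$ and $\chi'$ is therefore at least $c_0\Delta$. Replacing the steps by sigmoids changes the norms by $O(U^{-1/2})=o(\sqrt\Delta)$. Eq.(6) transfers the bound to the empirical norm.

Now write $(Y,Y')$ as a linear image of a standard normal vector $Z\in\mathbb R^2$. By the first and third estimates, the covariances of $(X,G,X',G')$ with $Z$ are $O(U^{-\lambda/2}\log U)=o(1)$. Conditionally on $Z$, this vector therefore has mean $o(1)|Z|$. By the second estimate, its covariance approaches that of two independent blocks.

The Kac–Rice formula for pairs gives the weighted intensity

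$$p_{X,X'}(0,0)\;\mathbb E\bigl[F(Y)F(Y')\,{\det}_+A\,{\det}_+A'\;\big|\;X=X'=0\bigr],$$

where $p_{X,X'}$ is the joint density. Condition first on $Z$, and make the substitution of eq.(3) in both matrices. The bound of Lemma 2 dominates the result, after division by $(\epsilon\epsilon')^\gamma$, by a polynomial in $|Z|$. Since $F(y)|y|^\gamma\le1$, the intensity is at most

$$(1+o(1))\,K(\omega,c)\,K(\omega',c')\,(\rho\rho')^{-\gamma/2}.$$

Distant pairs thus contribute at most $(1+o(1))C_*^2U^{2\kappa}$ to $\mathbb ES^2$.

Combining this with eqs.(12)–(14), we obtain

$$\mathbb E\Bigl(\frac{S1_{\mathcal E}}{C_*U^\kappa}-1\Bigr)^2\le2(1-\pi_\tau)+o(1).\tag{15}$$

Since $|\mathcal M_U|\ge\tau^\gamma S$, Chebyshev's inequality gives

$$\Pr\bigl(|\mathcal M_U|<\tfrac12\tau^\gamma C_*U^\kappa\bigr)\le8(1-\pi_\tau)+o(1).$$

The lower bound follows because $\pi_\tau\to1$ as $\tau\to0$.

For type 0, we have $|\mathcal M_U|\ge S$. By eq.(15), the negative part of $|\mathcal M_U|/(C_*U^L)-1$ tends to zero in mean. The mean of this variable tends to zero by Theorem 1, so it converges to zero in $L^1$. This proves Theorem 2. ∎

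## 6. CONCLUSION

Under assumptions (a)–(c), we determined the mean number of steep local minima that one surplus unit creates near the teacher, and the law of their generalization error. There are exactly three behaviors, represented by the logistic function, the error function and the arctangent. Sigmoids that look nearly the same can therefore give different growth exponents, and different effective numbers of parameters at these minima.

The comparison is asymptotic, and the constants can be very small. For the logistic function with $L=1$, an approximate evaluation, not used in the proofs, gives $K\approx3\times10^{-8}$. The reason is that this function nearly satisfies a relation of type 2. The exponents alone should therefore not be used to rank sigmoids at moderate slopes.

We have not treated slopes beyond $N^{1-\delta}$, hyperplanes approaching the boundary of the input region, or several surplus units. The last case includes the two-unit experiment of [1]. It also remains open how the basins of these minima are weighted by a random initialization.
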